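\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Nowhere Smooth Capacity-Constrained Barycenters:\\
Exact Solutions, Dense Corners, and Takagi Potentials}
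\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a capacity constraint can destroy even partial regularity of
Wasserstein barycenters and of optimal transport on the line. For a family of
problems with two uniform input measures and a constant capacity, we compute
the barycenter exactly. Its density is piecewise affine when the lengths of
the input intervals are commensurable. Otherwise the density, the free
boundaries of both optimal plans, and the target potentials have dense sets of
corners. We then construct, for every $s\in(0,1)$, a two-marginal problem with
quadratic cost and positive polynomial data on finite unions of intervals,
whose free boundary contains arcs that are nowhere $C^1$ and nowhere
$W^{1+s,1}$. Its dual maximizers can be chosen Lipschitz, but not
differentiable, semiconvex, or semiconcave. This gives negative answers, in
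dimension one, to regularity questions of Korman, McCann, and Seis.
\end{abstract}

\section{Introduction}\label{sec:introduction}

On the real line, the Wasserstein barycenter of Agueh and Carlier \cite{AC} is
obtained by averaging quantile functions. Smooth positive densities on
intervals therefore have a smooth barycenter, and the barycenter of two uniform
measures on intervals is again uniform. Classical optimal transport also
retains much regularity in the absence of such a formula. Between smooth
positive densities on arbitrary bounded open sets, connected or not, the
optimal map is smooth outside a relatively closed null set \cite{FK,DPF}.

Korman and McCann \cite{KM1,KM2} studied transport in which the density of the
plan may not exceed a given capacity $h$. They proved that the optimal density
is $h\mathbf 1_W$ for a set $W$, whose boundary is a free boundary of the
problem. Korman, McCann, and Seis \cite{KMS} constructed integrable dual
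potentials. In Section~6 of that paper they asked whether, perhaps under
stronger hypotheses on the data, the potentials are differentiable or inherit
semiconcavity from the cost, and whether the free boundary is a smooth
hypersurface apart from isolated singularities. Malagoda Gamage \cite{G1}
recently introduced the corresponding barycenter problem, with one capacity for
each plan, and proved existence and strong duality. That work leaves open what
a capacity-constrained barycenter looks like, even for two uniform inputs.

Since a capacity forces mass to spread out, one might expect it to have a
smoothing effect. This paper shows that it can instead create singularities on
a dense set, starting from constant data.

Our first contribution is an exact solution. Let $a=1+\eps$ and $b=1-\eps$,
with $\eps>0$ small. We give two uniform measures on intervals whose lengths
have ratio $a/b$, two weights, and one constant capacity, for which the unique
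barycenter has density
\begin{equation}\label{eq:intro}
\rho=U_a*U_b*\beta,\qquad
\beta=\frac1{2\sqrt3}\sum_{n\in\Z}(2-\sqrt3)^{|n|}
\bigl(\delta_{t_n-1}+\delta_{1-t_n}\bigr).
\end{equation}
Here $U_w$ is the uniform density on $[-w/2,w/2]$, and $t_n\in[0,2)$ is the
residue of $na$ modulo $2$. If $\eps$ is rational, $\rho$ is piecewise affine.
If $\eps$ is irrational, every subinterval of its support contains a corner of
$\rho$, and every subarc of the free boundaries of the two optimal plans
contains a corner (Theorem~\ref{thm:exact}). The weights and the capacity are
tuned to make the problem solvable. However, for every irrational ratio, all
weights, and all large capacities, we prove that either the barycenter has
corners dense in an interval, or an optimal plan has sections that are not
intervals (Theorem~\ref{thm:alternative}).

Our second contribution concerns the questions of \cite{KMS}. These are not
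settled by \eqref{eq:intro}, because there the second marginal is itself
irregular. In Theorem~\ref{thm:takagi} we construct a strictly feasible
two-marginal problem with quadratic cost and uniform target, in which the
source density and the capacity are positive and polynomial on each of finitely
many components. Arcs of its free boundary, and its target potential, are given
by the Takagi-type function
\[
\sum_{n\ge0}(-q)^n\dist(2^nt,\Z),\qquad 0<q<\tfrac12 .
\]
Thus the singularities of the free boundary need not be isolated, and need not
even lie in a closed set of length zero. The potentials are Lipschitz, but
letting $q\uparrow\frac12$ rules out every fractional derivative beyond the
first. The same function also occurs in the density of a barycenter.

The closest earlier results are the explicit solutions and simulations in
\cite{KM1,KM2}, which include the checkerboard with one crossing point; see
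also \cite{BCCNP}. For entropic barycenters without capacities, continuous dual
maximizers are constructed in \cite{G2}. Our method rests on the observation
that, for suitable data, the free boundary problem becomes a linear difference
equation. Dense singularities are known for such equations in other settings,
notably discrete-time optimal stopping \cite{CF} and differential-difference
equations with incommensurable shifts \cite{Sk}. The link between Takagi-type
functions and discrete Poisson equations is due to Hata and Yamaguti \cite{HY},
and Lemma~\ref{lem:conjugate} uses the classical idea of a discrete harmonic
conjugate \cite{Du}. What has to be shown here is that these irregular
functions are optimal among \emph{all} admissible plans.

Section~\ref{sec:preliminaries} recalls the two problems and gives an
optimality criterion. Section~\ref{sec:uniform} treats two uniform measures.
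Section~\ref{sec:takagi}, which is independent of Section~\ref{sec:uniform},
contains the Takagi construction. Section~\ref{sec:discussion} describes the
limits of the results. A lemma on the Takagi function is proved in
Appendix~\ref{sec:appendix}.

\section{Capacity-constrained transport and barycenters}
\label{sec:preliminaries}

Throughout, $c(x,y)=\frac12|x-y|^2$, and $X,X_i,Y\subset\R$ are finite unions
of nondegenerate compact intervals. We write $\P(X)$ for the Borel probability
measures on $X$. For $w>0$ we set
\[
U_w=\tfrac1w\mathbf 1_{[-w/2,w/2]},\qquad
\Delta_wf(y)=f(y+w/2)-f(y-w/2),
\]
so that $(U_w*f)'=\Delta_wf/w$ for every distribution $f$.

A \emph{corner} of a function is a point where its one-sided derivatives exist
and differ. It is \emph{convex} if the right derivative is the larger one, and
\emph{concave} otherwise. A semiconvex function has no concave corner, and a
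semiconcave function has no convex corner. If $f''$ is a finite measure, the
corners of $f$ are the atoms of $f''$.

\begin{definition}[Primal problems]\label{def:primal}
A \emph{capacity} is a positive continuous function $h$ on $X\times Y$. For
$\mu\in\P(X)$ and $\nu\in\P(Y)$, let $\Pi^h(\mu,\nu)$ be the set of couplings
of $\mu$ and $\nu$ whose Lebesgue density is at most $h$. The
\emph{two-marginal problem} is to minimize $\int c\d\gamma$ over
$\Pi^h(\mu,\nu)$.

Given $\nu_i\in\P(X_i)$, capacities $h_i$ on $X_i\times Y$, and positive
weights $\lambda_i$ with sum one, the \emph{barycenter problem} is
\[
\min\Bigl\{\sum_{i=1}^p\lambda_i\int c\d\gamma_i:\
\nu\in\P(Y),\ \gamma_i\in\Pi^{h_i}(\nu_i,\nu)\Bigr\}.
\]
A minimizing $\nu$ is a \emph{barycenter}. The \emph{free boundary} of a plan
with density $h\mathbf 1_W$ is the set of points all of whose neighborhoods
meet both $W$ and $(X\times Y)\setminus W$ in positive measure.
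\end{definition}

For $\phi\in C(X)$ and $\psi\in C(Y)$, put
\[
F(x,y)=\phi(x)+\psi(y)-c(x,y),\qquad
\mathcal D_{\mu,h}(\phi,\psi)=\int\phi\d\mu-\iint\pos{F}h\d x\d y .
\]
The two-marginal dual problem is to maximize
$\mathcal D_{\mu,h}(\phi,\psi)+\int\psi\d\nu$. The barycenter dual problem is
to maximize $\sum_i\lambda_i\mathcal D_{\nu_i,h_i}(\phi_i,\psi_i)$ subject to
$\sum_i\lambda_i\psi_i=0$. There is no duality gap \cite{KMS,G1}, but we need
only the following form of complementary slackness; compare
\cite[Proposition~2.1]{KMS}.

\begin{lemma}[Optimality criterion]\label{lem:criterion}
Let $(\phi_i,\psi_i)$ be continuous, with $\sum_i\lambda_i\psi_i=0$. Suppose
that each set $\{F_i=0\}$ is Lebesgue null, and that the measures $\gamma_i$
with densities $h_i\mathbf 1_{\{F_i>0\}}$ have first marginals $\nu_i$ and a
common second marginal. Then $(\gamma_i)$ is the unique optimal tuple, and
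$(\phi_i,\psi_i)$ is a dual maximizer. For every continuous dual maximizer
$(\widetilde\phi_i,\widetilde\psi_i)$, the function $\widetilde F_i$ vanishes
on the free boundary of $\gamma_i$.

The same conclusions hold for the two-marginal problem if $\{F=0\}$ is null and
$h\mathbf 1_{\{F>0\}}$ has marginals $\mu$ and $\nu$.
\end{lemma}

\begin{proof}
If $\gamma\in\Pi^h(\mu,\nu)$ has density $g$, then for all potentials
\begin{equation}\label{eq:gap}
\int c\d\gamma-\mathcal D_{\mu,h}(\phi,\psi)-\int\psi\d\nu
=\iint\bigl(\pos{F}(h-g)+\pos{-F}g\bigr)\d x\d y\ \ge0 .
\end{equation}
When $\{F=0\}$ is null, the right side vanishes exactly for
$g=h\mathbf 1_{\{F>0\}}$. In the barycenter problem we sum these identities
with weights $\lambda_i$, and the terms $\int\psi_i\d\nu$ cancel. This proves
optimality and uniqueness. Any other maximizer also makes \eqref{eq:gap}
vanish. Hence $\widetilde F_i\ge0$ a.e.\ on $\{F_i>0\}$ and
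$\widetilde F_i\le0$ a.e.\ elsewhere, and the last claim follows by continuity.
\end{proof}

\section{The barycenter of two uniform measures}\label{sec:uniform}

In this section $p=2$, the measure $\nu_i$ is uniform on $X_i=[-L_i/2,L_i/2]$,
the set $Y$ is an interval, and $h_1=h_2=\kappa$ is constant. Each source point
must spread its mass over a set of length at least $w_i=1/(\kappa L_i)$. We
write $a=w_1$ and $b=w_2$.

\begin{definition}[Bands]\label{def:band}
A plan with first marginal $\nu_i$ is a \emph{band} if its density on
$X_i\times\R$ is $\kappa\mathbf 1_{\{|y-m_i(x)|<w_i/2\}}$ for a bounded
measurable function $m_i$, called its \emph{center}. Its second marginal is
$U_{w_i}*(m_i)_\#\nu_i$.
\end{definition}

\subsection{An atomic measure and its conjugate}

Let $\theta=2-\sqrt3$ and $\beta_n=\theta^{|n|}/\sqrt3$ for $n\in\Z$. Since
$\theta^2=4\theta-1$,
\begin{equation}\label{eq:theta}
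\sum_{n\in\Z}\beta_n=1,\qquad
\theta^n=2\beta_n-\beta_{n+1},\qquad
\theta^{n+1}=\beta_n-2\beta_{n+1}\qquad(n\ge0).
\end{equation}

\begin{definition}[The solvable family]\label{def:family}
For $0<\eps<\frac13$, let $a=1+\eps$ and $b=1-\eps$. Let $t_n\in[0,2)$ be the
residue of $na$ modulo $2$, and let $\beta$ be the even probability measure on
$[-1,1]$ given by \eqref{eq:intro}. Define $k>0$ by
\begin{equation}\label{eq:k}
\frac{ab}{k}=\int\bigl(\pos{a-|z|}+\pos{b-|z|}\bigr)\d\beta(z),
\end{equation}
and set
\[
L_1=\frac{2k}a,\qquad L_2=\frac{2k}b,\qquad
\lambda_1=\frac b2,\qquad\lambda_2=\frac a2,\qquad\kappa=\frac1{2k}.
\]
\end{definition}

These data satisfy $w_1=a$ and $w_2=b$, and the weights are proportional to the
lengths. Put
\[
M(y)=\frac12\int|y-z|\d\beta(z).
\]
Then $M$ is even, $M''=\beta$, and $M(y)=|y|/2$ for $|y|\ge1$. The right side
of \eqref{eq:k} equals $\Delta_a^2M(0)+\Delta_b^2M(0)$.

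Suppose that $\eps$ is irrational. For $n\ge1$, let $s_n=\beta_n$ if $t_n<b$,
and let $s_n=\beta_{n+1}$ if $t_n>b$. Set
\[
S_n=\sum_{j\ge n}s_j,\qquad \tau_n^-=-S_n,\qquad\tau_n^+=\theta^n-S_n .
\]
Because $0<S_n\le\beta_n/(1-\theta)<\theta^n$, we have
\begin{equation}\label{eq:signs}
-\theta^n<\tau_n^-<0<\tau_n^+<\theta^n .
\end{equation}
Define an even signed measure on $(-2,2)$ by
\[
\tau=\Bigl(\frac\theta2-S_1\Bigr)\delta_0
+\sum_{n\ge1}\Bigl[\tau_n^+(\delta_{t_n}+\delta_{-t_n})
+\tau_n^-(\delta_{t_n-2}+\delta_{2-t_n})\Bigr].
\]
By irrationality, the points in this formula are distinct.

\begin{lemma}[Discrete Cauchy--Riemann equations]\label{lem:conjugate}
If $\eps$ is irrational, then
\[
\Delta_a\tau=\Delta_b\beta\quad\text{on }\{|y|<2-a/2\},\qquad
\Delta_b\tau=-\Delta_a\beta\quad\text{on }\{|y|<2-b/2\}.
\]
\end{lemma}

\begin{proof}
Write $\tau(t)=\tau(\{t\})$ and $B(t)=\beta(\{t-1\})$. Thus $B(t_n)=\beta_n$
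for $n\ne0$, $B(0)=B(2)=\beta_0/2$, and $B=0$ elsewhere. As $a+b=2$, the claims
read
\begin{align}
\tau(t+a)-\tau(t)&=B(t+2)-B(t+a),&&-2<t<b,\label{eq:cra}\\
\tau(t+b)-\tau(t)&=B(t+b)-B(t+2),&&-2<t<a.\label{eq:crb}
\end{align}
All terms vanish unless $t\in a\Z+2\Z$. In that case the two points on the left
are congruent modulo $2$ to $na$ and $(n+1)a$, in some order, for a unique $n$.
Since $\tau$ is even and $B(2-t)=B(t)$, the substitutions $t\mapsto-t-a$ in
\eqref{eq:cra} and $t\mapsto-t-b$ in \eqref{eq:crb} preserve the equations.
They replace $n$ by $-n-1$, so we may assume $n\ge0$.

For $n=0$ the only instances are \eqref{eq:cra} at $t=0$ and \eqref{eq:crb} at
$t=-b$. Both say $\theta/2=\beta_0/2-\beta_1$, which follows from
\eqref{eq:theta}.

Let $n\ge1$. If $t_n<b$, then $t_{n+1}=t_n+a$, and the instances are
\[
\begin{array}{ll}
\text{\eqref{eq:cra} at }t_n-2:&\tau^-_{n+1}-\tau^-_n=\beta_n,\\[2pt]
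\text{\eqref{eq:cra} at }t_n:&\tau^+_{n+1}-\tau^+_n=-\beta_{n+1},\\[2pt]
\text{\eqref{eq:crb} at }t_{n+1}-2:&\tau^+_n-\tau^-_{n+1}=\beta_n-\beta_{n+1}.
\end{array}
\]
If $t_n>b$, then $t_{n+1}=t_n-b$, and the instances are
\[
\begin{array}{ll}
\text{\eqref{eq:crb} at }t_{n+1}-2:&\tau^-_n-\tau^-_{n+1}=-\beta_{n+1},\\[2pt]
\text{\eqref{eq:crb} at }t_{n+1}:&\tau^+_n-\tau^+_{n+1}=\beta_n,\\[2pt]
\text{\eqref{eq:cra} at }t_n-2:&\tau^+_{n+1}-\tau^-_n=\beta_n-\beta_{n+1}.
\end{array}
\]
In each case the first line is the definition of $s_n$. The other two follow
from it, using $\tau_j^+-\tau_j^-=\theta^j$ and \eqref{eq:theta}.
\end{proof}

\subsection{Dual potentials}

The potentials will be built from a second primitive of $\tau$. Since $\tau$
has atoms of both signs in every interval, convexity is not available to check
the sign conditions of Lemma~\ref{lem:criterion}. Convexity at the single scale
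$w_i$ is enough, and this is the content of the next proposition.

\begin{proposition}[Chord inequalities]\label{prop:chords}
There is $\eps_0\in(0,\frac13)$ such that, for every $\eps\in(0,\eps_0)$, there
is a Lipschitz function $e:\R\to\R$ for which $V_1=y^2/4+e$ and $V_2=y^2/4-e$
have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Delta_aV_1=k\Delta_bM$ on $\{|y|\le2-a/2\}$, and
$\Delta_bV_2=k\Delta_aM$ on $\{|y|\le2-b/2\}$.
\item Let $[t,t+w_i]\subset[-2,2]$. Let $H$ be $V_i$ minus the affine function
that agrees with $V_i$ at $t$ and $t+w_i$, and let
$d(y)=\dist(y,\{t,t+w_i\})$. Then $H\le-d/200$ on $[t,t+w_i]$, and
$H\ge d/200$ on the rest of $\R$.
\item If $\eps$ is irrational, then $e''=k\tau-\chi\d y$ on $(-2,2)$ for a
constant $\chi$.
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--3, $\eps$ is irrational.

\emph{Step 1: the identities.}
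Let $e$ be the even solution of $e''=k\tau-\chi\d y$ on $(-2,2)$ with $e(0)=0$,
extended continuously by constants. By Lemma~\ref{lem:conjugate}, the functions
$\Delta_aV_1-k\Delta_bM$ and $\Delta_bV_2-k\Delta_aM$ are affine on the
intervals in (i). They are odd, so they equal $C_1y$ and $C_2y$. The
coefficient $C_1$ is an affine function of $\chi$ with slope $-a$, and we
choose $\chi$ so that $C_1=0$. Apply $\Delta_b$ to the first function and
$\Delta_a$ to the second, evaluate at $0$, and add. Since $V_1+V_2=y^2/2$,
\[
aC_2=ab-k\bigl(\Delta_b^2M(0)+\Delta_a^2M(0)\bigr)=0
\]
by \eqref{eq:k}. This proves (i) and (iii).

\emph{Step 2: the limit $\eps\to0$.}
For fixed $n\ge1$ and small $\eps$, we have $t_n=n\eps$ if $n$ is even and
$t_n=1+n\eps$ if $n$ is odd. Put $u=\sqrt3/24$, so that
$\sum_{n\ge1\text{ odd}}\theta^n=4u$. By dominated convergence,
\[
\beta\rightharpoonup\tfrac13(\delta_{-1}+\delta_0+\delta_1),\qquad
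k\to\tfrac32,\qquad
S_n\to\begin{cases}\theta^n/3,&n\text{ odd},\\
2\theta^n/3,&n\text{ even}.\end{cases}
\]
The atoms of $k\tau$ in $[0,2)$ of bounded index thus form four groups, each of
one sign. We list them from left to right and count only half of the atom
at~$0$:
\[
\begin{array}{l|l|l}
\text{positions}&\text{limiting masses}&\text{sum over all }n\\\hline
0,\text{ and }n\eps\text{ for even }n\ge2
 &\theta/8,\text{ and }\theta^n/2&u\\
1-n\eps\text{ for odd }n\ge1&-\theta^n/2&-2u\\
1+n\eps\text{ for odd }n\ge1&\theta^n&4u\\
2-n\eps\text{ for even }n\ge2&-\theta^n&-4\theta u
\end{array}
\]
The first identity in (i), at $y=a/2$, gives
\[
e(a)=k\bigl(M(1)-M(\eps)\bigr)-\tfrac14a^2
\longrightarrow\tfrac32\bigl(\tfrac12-\tfrac13\bigr)-\tfrac14=0 .
\]
On the other hand, $2e(a)=\Delta_a^2e(0)=k\int\pos{a-|z|}\d\tau(z)-\chi a^2$,
and the first term tends to $2u$. Hence $\chi\to2u$.

For a.e.\ $y\in(0,2)$ we have
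$e'(y)=\frac k2\tau(\{0\})+k\tau((0,y))-\chi y$. By \eqref{eq:signs},
discarding the atoms of index greater than $N$ changes $e'$ by $O(\theta^N)$,
uniformly in $\eps$. Up to an error $O(\theta^N)+o(1)$, the function $e'$
therefore moves monotonically from each of the following values to the next as
$y$ goes from $0$ to $2$:
\[
0,\quad u,\quad-u,\quad-3u,\quad u,\quad-u,\quad-(1+4\theta)u .
\]
The two passages from $u$ to $-u$ come from the term $-\chi y$, and the other
four come from the groups in the table. Note that $1+4\theta<3$. Letting
$\eps\to0$ and then $N\to\infty$, we obtain
\begin{equation}\label{eq:elimit}
\limsup_{\eps\to0}\|e'\|_{L^\infty(\R)}\le3u,\qquad
e\to e_0\ \text{ uniformly on }[-2,2],
\end{equation}
where $e_0$ is $1$-periodic and $e_0(y)=uy(1-y)$ on $[0,1]$. In particular
$e_0$ is $u$-Lipschitz.

\emph{Step 3: the inequalities.}
Write $w=w_i$ and
\[
H(y)=\tfrac14(y-t)(y-t-w)\pm E(y),
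\]
where $E$ is $e$ minus its affine interpolant at $t$ and $t+w$. Since $w\to1$
and $e_0$ is $1$-periodic, the slope of this interpolant tends to $0$ uniformly
in $t$. By \eqref{eq:elimit},
\[
|E|\le(3u+o(1))\,d\ \text{ on }\R,\qquad
|E|\le ud+o(1)\ \text{ on }[t,t+w].
\]
Here $3u<0.217$ and $u<0.073$. There are three cases.
\begin{itemize}
\item Outside $[t,t+w]$, the quadratic term is at least $wd/4$. Hence
$H\ge(0.25-0.217-o(1))\,d$.
\item Inside, where $d\le\frac1{10}$, the quadratic term equals $-d(w-d)/4$.
Hence $H\le-(0.225-0.217-o(1))\,d$.
\item Inside, where $\frac1{10}\le d\le\frac w2$, it is at most $-wd/8$. The
second bound on $E$ gives $H\le-(0.125-0.073-o(1))\,d$.
\end{itemize}
So there is $\eps_0$ such that (ii) holds and $\|e'\|_\infty\le1$ for every
irrational $\eps<\eps_0$.

\emph{Step 4: rational $\eps$.}
The measure $\delta_{t_n-1}+\delta_{1-t_n}$ depends weakly continuously on
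$\eps$, also where $t_n$ jumps between $0$ and $2$. Hence $\beta$, $M$, and $k$
depend continuously on $\eps$. Approximate a rational $\eps<\eps_0$ by
irrationals and take a uniform limit of a subsequence of the functions $e$.
Properties (i) and (ii) pass to the limit.
\end{proof}

\subsection{The exact solution}

\begin{theorem}[A barycenter with dense corners]\label{thm:exact}
Let $0<\eps<\eps_0$, take the data of Definition~\ref{def:family}, and let
$Y\supset[-2,2]$. The barycenter is unique and has density
\[
\rho=U_a*U_b*\beta,\qquad\spt\rho=[-2,2].
\]
The optimal plans are unique. They are bands with increasing bi-Lipschitz
centers $m_i$, so their free boundaries are the curves $y=m_i(x)\pm w_i/2$. The
dual problem has a Lipschitz maximizer.

If $\eps$ is rational, then $\rho$, $m_1$, and $m_2$ are piecewise affine. If
$\eps$ is irrational, then:
\begin{enumerate}[label=\textup{(\roman*)}]
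\item the corners of $\rho$ are dense in $[-2,2]$;
\item the corners of $m_i$ are dense in $X_i$, for $i=1,2$;
\item for every continuous dual maximizer, both target potentials have convex
and concave corners in every subinterval of $[-2,2]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\xi_i$ on $\{|y|\le2-w_i/2\}$ by
\[
\xi_1=\frac{L_1}b\Delta_bM,\qquad\xi_2=\frac{L_2}a\Delta_aM .
\]
Then $\xi_1'=L_1U_b*\beta$ and $\xi_2'=L_2U_a*\beta$, and $\xi_i=\pm L_i/2$ at
the endpoints. Every closed interval of length at least $b$ that meets $[-1,1]$
contains one of the atoms $\pm1,\pm\eps$ of $\beta$. Thus $\xi_i'$ is bounded
between two positive constants, and $\xi_i$ is bi-Lipschitz onto $X_i$.

Let $m_i=\xi_i^{-1}$, and let $\gamma_i$ be the band with center $m_i$. We have
$(m_1)_\#\nu_1=U_b*\beta$ and $(m_2)_\#\nu_2=U_a*\beta$. Both bands therefore
have second marginal $\rho$, whose support is $[-2,2]$.

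With $V_i$ from Proposition~\ref{prop:chords}, put
$\psi_i=y^2/2-V_i/\lambda_i$. Then $\lambda_1\psi_1+\lambda_2\psi_2=0$, and for
any $\phi_i$,
\[
\lambda_iF_i(x,y)=\lambda_i\bigl(\phi_i(x)-\tfrac12x^2\bigr)
+\lambda_ixy-V_i(y).
\]
Define the Lipschitz function $\phi_i$ by requiring
$F_i(x,m_i(x)-w_i/2)=0$. Proposition~\ref{prop:chords}(i) says that
$\lambda_i\xi_i=\Delta_{w_i}V_i/w_i$. In other words, $\lambda_ix$ is the slope
of the chord of $V_i$ over $[m_i(x)-w_i/2,\,m_i(x)+w_i/2]$. Consequently
$\lambda_iF_i(x,\cdot)=-H$ for this interval. By
Proposition~\ref{prop:chords}(ii), $F_i(x,\cdot)$ is positive inside the
interval and negative outside it. Lemma~\ref{lem:criterion} now gives
optimality and uniqueness.

If $\eps$ is rational, then $\beta$ has finite support, so $\rho$ and $\xi_i$
are piecewise affine. From now on let $\eps$ be irrational. The set $Z$ of
points of $(-2,2)$ congruent modulo $2$ to some $na$ with $n\ge2$ is dense.

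For (i), we have $ab\rho''=\Delta_a\Delta_b\beta$. With $B$ as in the proof of
Lemma~\ref{lem:conjugate}, the mass of this measure at $y$ is
\[
B(y+2)+B(y)-B(y+a)-B(y+b).
\]
If $y\in Z$ and $y\equiv na$, then $B(y+2)+B(y)=\beta_n$, while
$B(y+a)\in\{0,\beta_{n+1}\}$ and $B(y+b)\in\{0,\beta_{n-1}\}$. The mass is thus
$\beta_n$ times one of the numbers $1$, $1-\theta$, $1-\theta^{-1}$, $-3$. None
of these is zero.

For (ii), the mass of $\xi_i''$ at $t+w_i/2$ is a nonzero multiple of the right
side of \eqref{eq:cra} if $i=1$, and of \eqref{eq:crb} if $i=2$. For $t\in Z$
these right sides are listed in the proof of Lemma~\ref{lem:conjugate}, and all
are nonzero. So the corners of $\xi_i$ are dense, and so are those of its
inverse.

For (iii), Proposition~\ref{prop:chords}(iii) and \eqref{eq:signs} prove the
claim for $\psi_1$ and $\psi_2$. Given another continuous maximizer, put
\[
\zeta=\lambda_1(\widetilde\psi_1-\psi_1)=-\lambda_2(\widetilde\psi_2-\psi_2).
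\]
Both $F_i$ and $\widetilde F_i$ vanish on the two curves $y=m_i(x)\pm w_i/2$.
Hence $\zeta$ takes equal values at any two points of $[-2,2]$ at distance $a$
or $b$. It follows that $\zeta(t_n)$ is independent of $n$, so $\zeta$ is
constant on $[0,2]$. Finally, $\zeta(t)=\zeta(t+a)=\zeta(t+2)$ for
$t\in[-2,0]$. Thus $\zeta$ is constant on $[-2,2]$.
\end{proof}

\begin{remark}[Scope of the example]\label{rem:scope}
As $\eps\to0$ we have $L_i\to3$ and $\kappa\to\frac13$. For $Y=[-3,3]$ and
$\eta$ uniform on $Y$, the capacity is a constant multiple, close to $6$, of
$\nu_i\otimes\eta$. The problem is thus strictly feasible and satisfies the
bounded-density assumption of \cite{G1}. By dilation, the theorem covers any
two distinct lengths whose ratio is close enough to $1$. Repeating one input
and splitting its weight gives the same barycenter for every $p\ge2$.
\end{remark}

\subsection{Arbitrary weights and large capacities}

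We now leave the solvable family. The best pair of bands is always governed by
an optimal stopping problem for a random walk with steps $\pm a$ and $\pm b$,
and this is the origin of \eqref{eq:intro}. By \cite[Theorem~3.3 and
Proposition~3.2]{KM2}, the density of an optimal plan takes only the values $0$
and $\kappa$. Such a plan fails to be a band exactly when a positive-measure
set of its sections are not intervals, up to null sets.

\begin{theorem}[Disconnected sections or dense corners]\label{thm:alternative}
Let $L_1<L_2$ have irrational ratio, let $\lambda_1,\lambda_2$ be any weights,
and suppose that $Y\supset[-L_2,L_2]$ and $\kappa\ge4/L_1^2$. If both plans of
an optimal pair are bands, then the corners of the barycenter density are dense
in some interval.
\end{theorem}

\begin{proof}
Put $\alpha_i=\lambda_iL_i$ and $\alpha=\alpha_1+\alpha_2$. Then $a>b$, the
ratio $a/b$ is irrational, and $\alpha\ge L_1\ge4a$.

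\emph{Step 1: the cost of a pair of bands.}
Consider two bands in $X_i\times\R$ with a common second marginal. Translating
both in the $y$ variable so that this marginal has mean zero strictly lowers
the cost, unless the mean was already zero. Assume that it is zero. Let $A_i$
be the distribution function of $(m_i)_\#\nu_i$. Equality of the second
marginals means that $\Delta_aA_1/a=\Delta_bA_2/b$ a.e. Define
\[
M(y)=-\frac y2+b\sum_{j\ge0}A_1\bigl(y-(j+\tfrac12)b\bigr).
\]
We claim that, almost everywhere,
\begin{equation}\label{eq:stream}
A_1=\frac12+\frac{\Delta_bM}b,\qquad A_2=\frac12+\frac{\Delta_aM}a .
\end{equation}
The first identity is immediate. The difference of the two sides of the second
is $b$-periodic and vanishes near $-\infty$, so it is zero.

Near $+\infty$ the function $M-y/2$ has periods $a$ and $b$, and is therefore
a.e.\ constant. The constant is zero, because
$(U_b*M)(y)=-y/2+\int_{-\infty}^yA_1=y/2$ for large $y$. Moreover $M\ge-y/2$ by
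definition, and $\Delta_b(M-y/2)\le0$ gives $M\ge y/2$. Thus $N=M-|y|/2$ is
nonnegative, bounded, and compactly supported.

By \eqref{eq:stream}, $\frac12\int m_i^2\d\nu_i$ equals $\int N$ plus a
constant. The rearrangement inequality gives
$\int xm_i(x)\d\nu_i\le\frac12L_i\int A_i(1-A_i)$, with equality when $m_i$ is
nondecreasing. The total cost is therefore at least $C+\mathcal J(M)$, where
$C$ depends only on the data and
\[
\mathcal J(M)=\int\Bigl(N-\frac12\sum_{i=1}^2\alpha_iA_i(1-A_i)\Bigr)\d y .
\]
Equality holds for nondecreasing centers.

\emph{Step 2: an obstacle problem.}
Let
\[
\mathcal L=\frac{\alpha_1}{b^2}\Delta_b^2+\frac{\alpha_2}{a^2}\Delta_a^2
=\Lambda(\mathsf P-\mathrm{Id}),\qquad
\Lambda=\frac{2\alpha_1}{b^2}+\frac{2\alpha_2}{a^2}.
\]
Here $\mathsf P$ is the transition operator of a symmetric random walk with
steps $\pm a,\pm b$. Set $M_0=|y|/2$ and
$M_{j+1}=\max\{|y|/2,\ \mathsf PM_j-1/\Lambda\}$. These functions are even,
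convex, $\frac12$-Lipschitz, and nondecreasing in $j$.

Let $\overline M$ equal $y^2/(2\alpha)+\alpha/8$ for $|y|\le\alpha/2$ and
$|y|/2$ elsewhere. Since $\overline M''\le1/\alpha$, we have
$\mathcal L\overline M\le1$, and so $M_j\le\overline M$ by induction. The limit
$M^*$ is convex, and $N^*=M^*-|y|/2$ is even and nonincreasing on $[0,\infty)$.
Hence, for some $R\le\alpha/2$,
\[
\mathcal LM^*\le1\ \text{ on }\R,\qquad
\mathcal LM^*=1\ \text{ on }\{N^*>0\}=(-R,R).
\]
The measure $\beta^*=(M^*)''$ is an even probability measure on $[-R,R]$. The
function $\mathcal LM^*=(\alpha_1U_b*U_b+\alpha_2U_a*U_a)*\beta^*$ has integral
$\alpha$ and is supported in $[-R-a,R+a]$. Therefore
$2R\ge\alpha-2a\ge2a>a+b$.

By convexity, \eqref{eq:stream} associates distribution functions $A_i^*$ with
$M^*$. The corresponding bands with nondecreasing centers have cost
$C+\mathcal J(M^*)$. Their common second marginal $\rho^*=U_a*U_b*\beta^*$ is
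supported in $[-R-a,R+a]\subset Y$, so they are admissible. For $M$ as in
Step~1, expanding the quadratic terms gives
\[
\mathcal J(M)-\mathcal J(M^*)
=\int(1-\mathcal LM^*)(N-N^*)\d y
+\frac12\sum_{i=1}^2\alpha_i\|A_i-A_i^*\|_{L^2}^2 .
\]
The first integral is nonnegative, since $N\ge0$ and
$(1-\mathcal LM^*)N^*=0$. An optimal pair of bands must therefore have mean
zero and $A_i=A_i^*$. Its barycenter has density $\rho^*$.

\emph{Step 3: the corners.}
On $(-R,R)$ we have $\beta^*=\mathsf P\beta^*$. Let $\mathsf Q$ be the operator
that applies $\mathsf P$ to a measure and restricts the result to $(-R,R)$. The
walk leaves this interval almost surely, so the mass of $\mathsf Q^j\beta^*$
tends to zero. Iteration gives
\[
\beta^*=\sum_{j\ge0}\mathsf Q^j\bigl(\beta^*|_{\{-R,R\}}\bigr).
\]
Thus $\beta^*$ is purely atomic. It has atoms at $\pm R$, and at every point
that the walk can reach from $-R$ while staying in $(-R,R)$. These include the
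points $-R+(na\bmod(a+b))$, $n\ge1$, because each is obtained from the previous
one by a step $a$ or $-b$. Hence $\spt\beta^*\supset[-R,-R+a+b]$.

The measure $(\rho^*)''=\Delta_a\Delta_b\beta^*/(ab)$ is also purely atomic,
and
\[
\beta^*=ab\sum_{j,l\ge0}(\rho^*)''
\bigl(\,\cdot-(j+\tfrac12)a-(l+\tfrac12)b\bigr),
\]
a locally finite sum. Finitely many translates of the closed set
$\spt(\rho^*)''$ therefore cover an interval, so this set contains an interval.
The atoms of $(\rho^*)''$ are dense in it.
\end{proof}

\section{Takagi functions as free boundaries, potentials, and barycenters}
\label{sec:takagi}

We turn to problems in which both marginals are prescribed and smooth. The
notation of Section~\ref{sec:uniform} is no longer in force.

\subsection{A difference equation with a rough solution}

\begin{definition}[Rough functions]\label{def:rough}
Let $0<s<1$. A Lipschitz function on an interval is \emph{$s$-rough} if, on
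every subinterval $I$, it has a convex corner and a concave corner, and its
derivative does not belong to $W^{s,1}(I)$.
\end{definition}

This property is preserved by affine changes of variable, by adding a smooth
function, and by multiplying by a smooth function without zeros. Fix
$s\in(0,1)$ and $q$ with $2^{-s}<2q<1$, and let
\[
\T(t)=\sum_{n\ge0}(-q)^n\dist(2^nt,\Z).
\]
This function is $1$-periodic and Lipschitz, and it is $s$-rough by
Lemma~\ref{lem:rough}. Put $m=q+q^{-1}-2>0$. From
\begin{equation}\label{eq:selfsimilar}
\T(t)=\dist(t,\Z)-q\,\T(2t)
\end{equation}
we get $\frac12[\T(\frac t2)+\T(\frac{t+1}2)]=\frac14-q\T(t)$ on $[0,1]$.
Consequently, for $t\in[0,1]$,
\begin{equation}\label{eq:poisson}
2\T(t)+\T(2t)+\tfrac12\bigl[\T(\tfrac t2)+\T(\tfrac{t+1}2)\bigr]
=-m\T(t)+q^{-1}\dist(t,\Z)+\tfrac14 .
\end{equation}
We shall arrange that \eqref{eq:poisson} becomes the marginal condition on the
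target.

\subsection{Building blocks}

Let $\ell>0$ be small, depending only on $q$. For $1\le k\le10$, put $p_k=2^k$
and $J_k=[p_k,p_k+\ell]$. Let $\varsigma_k=1$ for $k\le5$ and $\varsigma_k=-1$
for $k\ge6$. The midpoints $(p_i+p_j)/2$, $i\le j$, are distinct integers. Set
\[
J_0=[-3001,-3000],\qquad Y=J_0\cup J_1\cup\dots\cup J_{10}.
\]
The interval $J_0$ serves only to ensure strict feasibility.

Let $\omega(t)=St+\T(t)$, with $S$ so large that $\omega'\ge10^4$ a.e. Define
$\psi_*$ and $\rho_*$ to be zero on $J_0$ and, for $k\ge1$ and $t\in[0,1]$,
\[
\psi_*(p_k+\ell t)=\varsigma_k\ell\,\omega(t),\qquad
\rho_*(p_k+\ell t)=\varsigma_k\ell\,m\T(t).
\]
Let $\mathcal Q$ be the space of continuous functions on $Y$ that are
polynomial on $J_0$ and on each half of each $J_k$, $k\ge1$.

Fix a sign $\sigma\in\{-1,1\}$ and put $G_x(y)=c(x,y)-\sigma\psi_*(y)$. For
$0\le x\le1100$ and $k\ge1$, the function $G_x$ has two properties on $J_k$. It
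equals $c(x,p_k)+O(\ell)$, and it is strictly monotone, decreasing exactly when
$\sigma\varsigma_k=1$. For these $x$, its values on $J_0$ exceed all its values
on the other components.

A \emph{block} consists of a compact interval $I$, a Lipschitz function $\phi$
on $I$, and a capacity $h$ on $I\times Y$ that depends only on $y$ and is
polynomial on each $J_k$. Its \emph{plan} is the measure on $I\times Y$ with
density $h\mathbf 1_{\{G_x(y)<\phi(x)\}}$. Its \emph{section} at $x$ is
$\{y\in Y:G_x(y)<\phi(x)\}$. The main blocks, which we call \emph{links}, tie
two components of $Y$ together.

For $1\le i\le5<j\le10$, the \emph{type} of the pair $(i,j)$ is the residue of
$j-i$ modulo $5$. Each index $k\in\{1,\dots,10\}$ belongs to exactly one pair
of each type. The type determines two affine maps $u,v:[0,1]\to[0,1]$ and a
weight $\mu$:
\[
\begin{array}{c|ccccc}
\text{type}&0&1&2&3&4\\\hline
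u(r)&r&r/2&(r+1)/2&r&r\\
v(r)&r&r&r&r/2&(r+1)/2\\
\mu&m/2&1/2&1/2&1/2&1/2
\end{array}
\]
For $r\in[0,1]$, put $y(r)=p_i+\ell u(r)$, $z(r)=p_j+\ell v(r)$, and
$D(r)=z(r)-y(r)$. The equation $G_x(y(r))=G_x(z(r))$ has the unique solution
\begin{equation}\label{eq:link}
x(r)=\frac{y(r)+z(r)}2+\sigma\ell\,\frac{\omega(u(r))+\omega(v(r))}{D(r)} .
\end{equation}
Since $1\le D\le1100$, we have
$\sigma x'\ge8\ell(u'+v')-O(\ell^2)\ge\ell$ a.e. Thus $r\mapsto x(r)$ is
bi-Lipschitz onto an interval $I$ within distance $O(\ell)$ of $(p_i+p_j)/2$.

The link $(i,j)$ is the block on $I$ with $\phi(x(r))=G_{x(r)}(y(r))$ and the
following capacity. On $J_i$ and $J_j$, it is the affine function determined by
\begin{equation}\label{eq:linkcapacity}
h(y(r))=\frac{\mu D(r)}{u'},\qquad h(z(r))=\frac{\mu D(r)}{v'} .
\end{equation}
On the other components it is the constant $\max_{J_i\cup J_j}h$. For small
$\ell$ we have $h>0$ and $\max h\le3\min h$.

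\begin{lemma}[Marginals of the links]\label{lem:links}
The first marginal of the plan of each link is a positive constant on $I$.
Modulo $\mathcal Q$, the second marginals of the five links of type $0$ add up
to $\sigma\rho_*$, and those of the twenty other links add up to
$-\sigma\rho_*$.
\end{lemma}

\begin{proof}
The section at $x(r)$ consists of the intervals $J_k$ with $i<k<j$, together
with
\[
(y(r),p_i+\ell]\cup[p_j,z(r))\ \text{ if }\sigma=1,\qquad
[p_i,y(r))\cup(z(r),p_j+\ell]\ \text{ if }\sigma=-1 .
\]
By \eqref{eq:linkcapacity}, $h(y(r))y'(r)=h(z(r))z'(r)$. The integral of $h$
over the section is therefore independent of $r$, which proves the first claim.

For either sign $\sigma$, the set of $x\in I$ whose section contains $y(r)$ has
length $x(r)-\min I$. The set of $x\in I$ whose section contains $z(r)$ has
length $\max I-x(r)$. By \eqref{eq:link} and \eqref{eq:linkcapacity}, the
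second marginal at these two points equals, up to polynomials in $r$,
\[
\sigma\ell\frac{\mu}{u'}\bigl(\T(u(r))+\T(v(r))\bigr)
\qquad\text{and}\qquad
-\sigma\ell\frac{\mu}{v'}\bigl(\T(u(r))+\T(v(r))\bigr).
\]
On a half of $J_i$ or $J_j$ that is not traversed, the corresponding length is
constant, and it is continuous at the midpoint. On the other components the
second marginal is constant.

Now fix $k\ge1$ and consider the point $p_k+\ell t$. Modulo $\mathcal Q$, and
after division by $\sigma\varsigma_k\ell$, the five links that involve $k$
contribute as follows. The link of type $0$ contributes $m\T(t)$. The two links
that traverse one half of $J_k$ each contribute $\T(t)+\T(2t)$ on that half.
The remaining two contribute $\frac12[\T(t)+\T(\frac t2)]$ and
$\frac12[\T(t)+\T(\frac{t+1}2)]$. The contributions of types $1$ to $4$ add up
to the left side of \eqref{eq:poisson}, and the lemma follows.
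\end{proof}

The errors in $\mathcal Q$ can be removed by further blocks.

\begin{lemma}[Correction]\label{lem:correction}
Let $Q\in\mathcal Q$. For every sufficiently large $N$ there are finitely many
blocks with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Their intervals are disjoint from each other and from those of the links.
For each $x$, the equation $G_x(y)=\phi(x)$ has at most one solution.
\item Their second marginals add up to $N-Q$.
\item The first marginal $f$ of each block is a positive polynomial, and
$\max f<|Y|\min h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $k\ge1$, choose two noninteger points of $(0,1100)$, each closer to
some other $p_j$ than to $p_k$. Choose these twenty points distinct and
independent of $\ell$. At each such point $x_0$, define a block on
$I=[x_0,x_0+\ell]$ by
\[
\phi(x_0+\ell r)=G_{x_0+\ell r}(p_k+\ell u(r)),
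\]
where $u(r)=r/2$ for the first point and $u(r)=(r+1)/2$ for the second. Let the
capacity at $p_k+\ell t$ be a positive polynomial $P_1(t)$ or $P_2(t)$,
respectively. On the other components, let it be the maximum of this polynomial
on $[0,1]$.

Since $x_0$ is not a midpoint, the section consists of a nonempty fixed
collection of intervals $J_j$ with $j\ne0,k$, and of the part of $J_k$ on one
side of $p_k+\ell u(r)$. The first marginal is therefore a positive polynomial.
The second marginal is constant on every component other than $J_k$. The set
$\{r\in[0,1]:u(r)<t\}$ has length $2t-\pos{2t-1}$ in the first case and
$\pos{2t-1}$ in the second. On $J_k$, the two blocks together thus contribute
\[
\sigma\varsigma_k\ell\,\bigl(P_2(t)-P_1(t)\bigr)\pos{2t-1}
\]
plus a polynomial.

On $J_k$, the function $Q$ is a polynomial plus a polynomial multiple of
$\pos{2t-1}$. Choose $P_2-P_1$ to cancel the latter term. After adding the same
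large constant to $P_1$ and $P_2$, both blocks have $h>0$ and
$\max h\le3\min h$. Hence $f\le10\ell\max h<|Y|\min h$. Let $Q_1$ be the sum of
$Q$ and the second marginals of these twenty blocks. It is polynomial on every
component of $Y$.

Finally, for $0\le k\le10$, take the block with $I=J_k$ and $\phi=1$. For
$x\in J_k$ we have $G_x<1$ on $J_k$ and $G_x>1$ on the rest of $Y$, so the
section is $J_k$. Let the capacity be $(N-Q_1)/|J_k|$ on $J_k$ and $N/|J_k|$
elsewhere. These eleven blocks have constant first marginals, and their second
marginals add up to $N-Q_1$. This gives (ii). As $N\to\infty$, the ratio
$\max h/\min h$ tends to $1$. For large $N$ we therefore have
$f\le|J_k|\max h<|Y|\min h$.
\end{proof}

\subsection{The counterexamples}

\begin{theorem}[Failure of partial regularity for polynomial data]
\label{thm:takagi}
Let $0<s<1$, and let $\T$ and $Y$ be as above.
\begin{enumerate}[label=\textup{(\roman*)}]
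\item Let $\nu$ be the uniform probability measure on $Y$. There are a finite
union of intervals $X$, a probability density $f$ on $X$, and a capacity $h$ on
$X\times Y$, both positive and polynomial on each component, with the following
properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The density of the independent coupling of $f\d x$ and $\nu$ is strictly
less than $h$ everywhere.
\item The optimal plan from $f\d x$ to $\nu$ is unique, and its free boundary
contains the graph $x=\Xi(y)$ of a bi-Lipschitz $s$-rough function.
\item The dual problem has a Lipschitz maximizer. For every continuous
maximizer, the target potential is $s$-rough on each of $J_1,\dots,J_{10}$.
\end{enumerate}
\item There is a barycenter problem on $Y$ with two inputs and equal weights,
whose input densities and capacities are positive and polynomial on each
component, and whose unique barycenter has density proportional to $N+\rho_*$
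for a constant $N$. This density is $s$-rough on each of $J_1,\dots,J_{10}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\sigma=1$ and all twenty-five links. By Lemma~\ref{lem:links},
the sum $Q$ of their second marginals belongs to $\mathcal Q$. Add the blocks
of Lemma~\ref{lem:correction} for this $Q$, and let $X$ be the union of all the
intervals $I$. These are disjoint, so the blocks define a Lipschitz function
$\phi$ on $X$ and a capacity $h$ on $X\times Y$. The sum of their plans has
density $h\mathbf 1_{\{F>0\}}$, where $F=\phi+\psi_*-c$. Its second marginal is
the constant $N$, and its first marginal $f$ is positive and polynomial on each
component. Divide $h$, and hence $f$, by $N|Y|$.

On every block we have $f/|Y|<h$. For the links this follows from
$f\le10\ell\max h\le30\ell\min h$. This proves (a).

The function $F(x,\cdot)$ has at most two zeros for each $x$. By
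Lemma~\ref{lem:criterion}, the plan is the unique optimizer and
$(\phi,\psi_*)$ is a dual maximizer. For each link, $F$ changes sign across the
curves $r\mapsto(x(r),y(r))$ and $r\mapsto(x(r),z(r))$, so both lie in the free
boundary. For a link of type $0$, the function $D$ is constant, and
\eqref{eq:link} shows that $x(r)$ is an affine function plus $2\ell\T(r)/D$.
This proves (b).

Let $(\widetilde\phi,\widetilde\psi)$ be a continuous maximizer, and put
$\zeta_k(t)=(\widetilde\psi-\psi_*)(p_k+\ell t)$. Both $F$ and $\widetilde F$
vanish on the two curves of each link $(i,j)$. Hence
$\zeta_i(u(r))=\zeta_j(v(r))$. The links of types $1$ and $3$ show that for
each $k\ge1$ there is $k'\ge1$ with $\zeta_k(r)=\zeta_{k'}(r/2)$ on $[0,1]$. By
iteration, the oscillation of $\zeta_k$ on $[0,1]$ equals that of one of
$\zeta_1,\dots,\zeta_{10}$ on $[0,2^{-n}]$, for every $n$. By continuity each
$\zeta_k$ is constant. This proves (c).

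For (ii), build a first plan from the links of type $0$ with $\sigma=1$, and a
second plan from the links of types $1$ to $4$ with $\sigma=-1$. By
Lemma~\ref{lem:links}, both second marginals equal $\rho_*$ modulo
$\mathcal Q$. Apply Lemma~\ref{lem:correction} to each plan, with its own sign
$\sigma$ and with the same large $N$. Both second marginals then equal
$N+\rho_*$. Divide both capacities by $\int_Y(N+\rho_*)$, and let $\nu_1,\nu_2$
be the resulting first marginals. The target potentials $\psi_*$ and $-\psi_*$
sum to zero, so Lemma~\ref{lem:criterion} applies with
$\lambda_1=\lambda_2=\frac12$.
\end{proof}

\begin{remark}[The questions of Korman, McCann, and Seis]\label{rem:kms}
After dilating $X$ and $Y$ to unit length, which does not affect optimality for
the quadratic cost, the data in (i) satisfy the hypotheses of the main theorem
of \cite{KMS}: they are continuous and positive on compact sets, and the
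problem remains feasible when $h$ is divided by some constant larger than one.
They are moreover real analytic. These hypotheses thus imply neither
differentiability nor semiconcavity of the potentials, and they do not imply
that the free boundary is $C^1$ outside a closed set of length zero. Since
$C^{1,\alpha}\subset W^{1+s,1}$ on bounded intervals when $s<\alpha$, no
H\"older or Sobolev exponent above one is available in general.
\end{remark}

\section{Discussion and future directions}\label{sec:discussion}

Both constructions have the same mechanism. On the line, the section of a
saturated set has only a few endpoints, and the source marginal ties them
together. A corner at one endpoint is passed to another without any averaging.
If each target point lies on several pieces of free boundary, a corner can
travel along an infinite orbit with decreasing amplitude. In a barycenter
problem the two plans supply these pieces automatically, which is why constant
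data suffice.

The results have definite limits. Theorem~\ref{thm:exact} covers a
one-parameter family up to dilation. For other weights and capacities we do not
know which alternative of Theorem~\ref{thm:alternative} is typical, or how
regular the barycenter is when the plans are not bands. The supports in
Theorem~\ref{thm:takagi} are disconnected. This is no obstacle to partial
regularity in classical transport, but it remains open whether the two-marginal
problem can have dense singularities for smooth positive data on a single
rectangle. All the saturated sets constructed here have finite perimeter, so
they do not answer the question on perimeter in \cite{KMS}. They also say
nothing about dimensions $d\ge2$, where the boundary of a section is a
hypersurface and averaging does take place.

A natural next case is that of three or more uniform inputs with pairwise
incommensurable lengths. The reduction in Theorem~\ref{thm:alternative} then
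suggests a difference operator of higher order, for which the monotone
iteration used above is not available.

\appendix
\section{Roughness of the Takagi-type function}\label{sec:appendix}

Recall that $g\in L^1(I)$ belongs to $W^{s,1}(I)$ when
$[g]_{s,I}=\iint_{I\times I}|g(x)-g(y)|\,|x-y|^{-1-s}\d x\d y$ is finite.

\begin{lemma}\label{lem:rough}
If $0<s<1$ and $2^{-s}<2q<1$, then $\T$ is $s$-rough.
\end{lemma}

\begin{proof}
Let $r_n$ equal $1$ on the left half and $-1$ on the right half of each dyadic
interval of length $2^{-n}$. Then $\T'=\sum_{n\ge0}(-2q)^nr_n$ a.e., and the
series converges uniformly. At a point $j2^{-l}$ with $j$ odd and $l\ge1$, the
function $r_{l-1}$ jumps by $-2$, each $r_n$ with $n\ge l$ jumps by $2$, and
the others are continuous. The jump of $\T'$ there is
\[
-2(-2q)^{l-1}\,\frac{1+4q}{1+2q}.
\]
It is nonzero and its sign alternates with $l$. This gives corners of both
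kinds in every interval.

Let $I$ be a dyadic interval and let $2^{-n}\le|I|$. By orthogonality,
$\int_I\T'r_n=(-2q)^n|I|$. If $I'\subset I$ is dyadic of length $2^{-n}$, with
halves $I'_-$ and $I'_+$, then for every integrable $g$,
\[
\Bigl|\int_{I'}gr_n\Bigr|
\le\frac2{|I'|}\int_{I'_-}\int_{I'_+}|g(x)-g(y)|\d x\d y
\le2^{1-ns}[g]_{s,I'} .
\]
Summing over $I'$ with $g=\T'$ gives $(2q)^n|I|\le2^{1-ns}[\T']_{s,I}$. Since
$2q>2^{-s}$, letting $n\to\infty$ shows that $[\T']_{s,I}=\infty$.
\end{proof}

\end{document}
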